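# Lower Bounds for Quadratic Bundles and a Sharp Test of the Modulus of Convexity

Claude

*Autonomous unpublished manuscript*

**Abstract**

The modulus of convexity of a prox-regular function on $\mathbb R^n$ is the lowest eigenvalue found in its quadratic bundle. It is shown here that the bundle cannot skip a Morse index: the intervals between the $k$th and $(k+1)$st eigenvalues of its members always have connected union. This comes from a lower bound on volume for functions with Lipschitz gradient, which contains the Guerra–Tione theorem on constancy of the index for such functions but assumes nothing about determinants. Consequences are a sharp lower bound on the number of forms in a bundle, and a description of the totally ordered sets of matrices that are bundles. At a local minimizer where the function is prox-regular for the zero subgradient, tilt stability follows once two kinds of forms are excluded from the bundle: singular positive-semidefinite forms, and nonsingular forms with exactly one negative eigenvalue. Examples show that no form of either kind can be left off that list.

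**Keywords:** *second-order variational analysis, prox-regularity, quadratic bundles, modulus of convexity, Morse index, incompatible gradients, tilt stability.*

## 1 Introduction

The quadratic bundle of a prox-regular function collects the limits of its generalized Hessians. Its lowest eigenvalue measures how convex the function is locally. Here we ask how small such a bundle can be, and which forms really have to be ruled out in order to certify a level of convexity. The two questions turn out to be closely tied.

Let $f$ be a closed proper function on $\mathbb R^n$, $n\ge2$, with limiting subgradient mapping $\partial f$. Let $\bar v\in\partial f(\bar x)$ and $j(x)=\frac12|x|^2$. Pairs $(x,v)\in\operatorname{gph}\partial f$ approach $(\bar x,\bar v)$ *$f$-attentively* if $f(x)\to f(\bar x)$ as well. The *modulus of convexity* $\operatorname{cnv}f(\bar x\,|\,\bar v)$ is the supremum of the $s$ for which

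$$f(x')\ge f(x)+v\cdot(x'-x)+sj(x'-x)\tag{1.1}$$

holds for all $x'$ near $\bar x$ and all $(x,v)$ that are $f$-attentively near $(\bar x,\bar v)$. The function is *prox-regular* at $\bar x$ for $\bar v$ when such an $s$ exists.

A *generalized quadratic form* $q$ equals $\frac12\xi\cdot Q\xi$ on a subspace $S$, with $Q:S\to S$ self-adjoint, and equals $\infty$ elsewhere. By its eigenvalues

$$\lambda_1(q)\le\lambda_2(q)\le\cdots\le\lambda_n(q)$$

we mean those of $Q$, followed by $n-\dim S$ copies of $\infty$. Eigenvalues of symmetric matrices are ordered in the same way.

The function $f$ is *generalized twice differentiable* at $x$ for $v$, with form $q$, if the quotients $\tau^{-2}[f(x+\tau\xi)-f(x)-\tau v\cdot\xi]$ epi-converge to such a $q$ as $\tau\searrow0$. The *quadratic bundle* $\operatorname{quad}f(\bar x\,|\,\bar v)$ consists of the epi-limits of these forms as $(x,v)\to(\bar x,\bar v)$ $f$-attentively [13, Definitions 4.1 and 4.4]. Our starting point is the following formula. Related characterizations appear in [9].

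**Theorem 1.1** (modulus formula; Gfrerer [4], Rockafellar [13, Theorem 4.5]). *If $f$ is prox-regular at $\bar x$ for $\bar v$, its bundle there is nonempty and compact under epi-convergence, and*

$$\operatorname{cnv}f(\bar x\,|\,\bar v)=\min\{\lambda_1(q)\mid q\in\operatorname{quad}f(\bar x\,|\,\bar v)\}.\tag{1.2}$$

This says nothing about how different members of the bundle are related. A bundle can be disconnected, and any single eigenvalue can range over an arbitrary nonempty compact subset of $\mathbb R$ (Example 4.4). Two consecutive eigenvalues, however, are constrained.

**Theorem 1.2** (no index can be skipped). *Let $f$ be prox-regular at $\bar x$ for $\bar v$. Then for each $k=1,\dots,n-1$ the set*

$$J_k=\bigcup\big\{[\lambda_k(q),\lambda_{k+1}(q)]\ \big|\ q\in\operatorname{quad}f(\bar x\,|\,\bar v)\big\}\tag{1.3}$$

*is an interval in $(-\infty,\infty]$.*

Thus, if $s$ is not an eigenvalue of any member, the number of eigenvalues below $s$ runs through consecutive integers as $q$ ranges over the bundle.

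**Corollary 1.3** (lower bound on the size of a bundle). *Let $f$ be prox-regular at $\bar x$ for $\bar v$. Suppose two members of its bundle satisfy $q'(\xi)<q(\xi)$ for all nonzero $\xi$ in a subspace of dimension $p\ge1$. Then the bundle has at least $p+1$ members. This bound is attained for every $p\le n$.*

When $\nabla f$ is Lipschitz continuous, Theorem 1.2 concerns which Hessians can coexist in one function. That question has a history in the calculus of variations. Ball and James [1] developed a theory of incompatible sets of gradients and showed that incompatibility forces a transition layer of definite volume. Kirchheim and Székelyhidi [10] characterized incompatibility for $2\times2$ matrices, so our contribution lies in dimensions $n\ge3$.

The closest result we know in those dimensions is due to Guerra and Tione [6], who settled a conjecture of Šverák [14]. If $\nabla u$ is Lipschitz continuous and $\det\nabla^2u\ge\delta>0$ almost everywhere, they show that the index of $\nabla^2u$ is locally constant. Their proof relies on the quasiregularity of $\nabla u$, and their hypothesis excludes all singular matrices and all odd indices. We exclude a neighborhood of just one index. The determinant may then vanish or change sign, and $\nabla u$ need be neither open nor discrete. We also obtain a quantitative conclusion when the exclusion fails on a small set.

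Section 2 proves this volume bound, and Section 3 transfers it to prox-regular functions. Section 4 constructs bundles and characterizes the totally ordered ones among sets of matrices. No classification of all bundles is claimed. Section 5 identifies exactly which forms have to be excluded in the test furnished by (1.2), once a single member is known to reach the desired level.

## 2 Lower bounds utilizing Morse inequalities

Let $\Omega$ be an open cube in $\mathbb R^n$, and let $u:\Omega\to\mathbb R$ have Lipschitz continuous gradient. The set $D(u)$ where $\nabla u$ is differentiable has full measure, and $\nabla^2u$ is symmetric there. Fix $k\in\{1,\dots,n-1\}$ and $c>0$, and partition $D(u)$ into

$$
\begin{aligned}
E_+(u)&=\{z\mid\lambda_k(\nabla^2u(z))\ge c\},\\
E_-(u)&=\{z\mid\lambda_{k+1}(\nabla^2u(z))\le-c\},\\
E_0(u)&=\{z\mid\lambda_k(\nabla^2u(z))<c,\ \lambda_{k+1}(\nabla^2u(z))>-c\}.
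\end{aligned}\tag{2.1}
$$

We write vol for Lebesgue measure and $|A|$ for the operator norm. The area and coarea formulas for Lipschitz mappings are used as in [3, Chapter 3].

**Theorem 2.1** (volume of the transition set). *For each $\Lambda>0$ there is a $\gamma>0$, depending only on $n$ and $\Lambda$, such that*

$$\operatorname{vol}E_0(u)\ge\gamma\min\{\operatorname{vol}E_+(u),\operatorname{vol}E_-(u)\}\tag{2.2}$$

*whenever $\nabla u$ has Lipschitz constant at most $\Lambda c$. Moreover, if $\operatorname{vol}E_0(u)=0$, then $D(u)=E_+(u)$ or $D(u)=E_-(u)$.*

Under the hypothesis of Guerra and Tione quoted above, the eigenvalues stay away from $0$ and the index is even. Then $E_0(u)$ is null for small $c$ and every odd $k$, which gives their conclusion.

The proof of Theorem 2.1 is postponed until three propositions are in place. Its overall plan follows Ball and James [1]: control limits, exclude exact coexistence, and finish by a covering argument. The work lies in the first two steps. Dividing $u$ by $c$, we take $c=1$ until the proof is complete.

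We need the strong Morse inequalities [2, Chapter I]. Let $h\in\mathcal C^\infty(\mathbb R^n)$ have only nondegenerate critical points, with $|\nabla h(z)|\to\infty$ as $|z|\to\infty$. Let $a<b$ be regular values. Let $m_i$ count the critical points with value in $(a,b)$ and *index* $i$, meaning that the Hessian has $i$ negative eigenvalues. Let $\beta_i$ be the real Betti numbers of the pair $(\{h\le b\},\{h\le a\})$. Then

$$\sum_{i=0}^l(-1)^{l-i}(m_i-\beta_i)\ge0\quad\text{for every }l\ge0.\tag{2.3}$$

The left sides for $l=k-1$ and $l=k$ add up to $m_k-\beta_k$. If $m_k=0$, both must vanish, so

$$m_k=0\quad\Longrightarrow\quad\sum_{i<k}(-1)^im_i=\sum_{i<k}(-1)^i\beta_i.\tag{2.4}$$

**Proposition 2.2** (passage to limits). *Let $u^\nu\to u$ uniformly on $\Omega$, with a common Lipschitz constant for the gradients. If $\operatorname{vol}E_0(u^\nu)\to0$, then $\operatorname{vol}E_0(u)=0$ and $\operatorname{vol}E_\pm(u^\nu)\to\operatorname{vol}E_\pm(u)$.*

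**Proof.** For symmetric $A$ and $0\le l\le n-1$, define

$$G_l(A)=\begin{cases}(-1)^l\det A&\text{if }\lambda_{l+1}(A)>0,\\0&\text{otherwise.}\end{cases}$$

These functions are continuous. The sum $G_{k-1}+G_k$ equals $|\det A|$ on matrices of index $k$ and vanishes elsewhere. Šverák [14] proved that this sum is quasiconvex. Adapting his idea, we first show that each term is:

$$\int_\Omega G_l(A+\nabla^2\phi)\,dz\ge G_l(A)\operatorname{vol}\Omega\quad\text{for all }\phi\in\mathcal C_c^\infty(\Omega).\tag{2.5}$$

By continuity we may take $A$ nonsingular. Put $p_y(z)=\frac12z\cdot Az-y\cdot z$. For almost every $y$, Sard's theorem makes the critical points of $p_y+\phi$ nondegenerate. For large $b$, the functions $p_y$ and $p_y+\phi$ have the same sublevel sets at the levels $\pm b$, and all their critical values lie in $(-b,b)$. The function $p_y$ has a single critical point, so $m_i=\beta_i$ in its case.

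By (2.3), the sum of $(-1)^{l-\text{index}}$ over critical points of index at most $l$ is therefore at least as large for $p_y+\phi$ as for $p_y$. Critical points outside $\Omega$ contribute equally to both sums. Cancel them and integrate in $y$. The area formula gives (2.5).

By Meyers' theorem [11], continuity and (2.5) make $\int G_l(\nabla^2u)\,dz$ lower semicontinuous on every subcube under the assumed convergence. Consider the polynomials in $s$

$$P^\nu(z,s)=1_{E_+(u^\nu)}(z)\det(\nabla^2u^\nu(z)+sI).$$

Along a subsequence, their coefficients converge weak* in $L^\infty(\Omega)$ to those of a polynomial $P(z,s)$. For $|s|<1$ and $l\in\{k-1,k\}$, we have

$$G_l(\nabla^2u^\nu+sI)=(-1)^lP^\nu(\cdot,s)\quad\text{on }E_+(u^\nu)\cup E_-(u^\nu).$$

Both sides are uniformly bounded on $E_0(u^\nu)$, whose volume tends to $0$. Apply lower semicontinuity to $u^\nu+sj$ on all subcubes, for rational $s$. By continuity in $s$, almost every $z$ satisfies, with $A=\nabla^2u(z)$,

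$$(-1)^lP(z,s)\ge G_l(A+sI)\quad\text{for all }|s|<1,\ \ l=k-1,k.\tag{2.6}$$

The two left sides add up to $0$, and the two right sides have nonnegative sum. Both inequalities are thus equalities.

If $\lambda_{k+1}(A)\le-1$, the equality for $l=k$ gives $P(z,\cdot)\equiv0$. If $\lambda_{k+1}(A)>-1$, it gives $P(z,s)=\det(A+sI)$ on an interval, and hence identically. This polynomial cannot vanish on an interval, so the equality for $l=k-1$ forces $\lambda_k(A)\ge1$.

Thus $E_0(u)$ is null, and the coefficient of $s^n$ in $P$ is $1_{E_+(u)}$. That coefficient is also the weak* limit of $1_{E_+(u^\nu)}$. Since the argument applies within every subsequence, the volumes converge as claimed. □

**Proposition 2.3** (smoothing with the critical points fixed). *Let $g\in\mathcal C^1(\mathbb R^n)$ be smooth outside a compact set. Suppose it has finitely many critical points, and that $\nabla g$ has a nonsingular derivative at each. Then $g$ can be approximated, uniformly along with its gradient, by smooth functions that have the same critical points and the same values and Hessians at them.*

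**Proof.** Place a critical point at $0$, and let $p$ be the second-order Taylor polynomial there. Then $\nabla(g-p)=o(|z|)$ and $g-p=o(|z|^2)$. Take a smooth cutoff $\eta$ equal to $1$ for $|z|\le1$ and to $0$ for $|z|\ge2$. On the ball $|z|\le2r$, the gradient of $g-\eta(\cdot/r)(g-p)$ differs from $\nabla p$ by at most $\varepsilon_r|z|$, where $\varepsilon_r\to0$ as $r\searrow0$. For small $r$, this modification is small in $\mathcal C^1$ and creates no critical point.

Doing this at each critical point gives a function $g_1$ that is quadratic near all of them. Choose $\zeta\in\mathcal C_c^\infty$ vanishing near those points and equal to $1$ near the compact set where $g_1$ fails to be smooth. On the support of $\zeta$, $|\nabla g_1|$ is bounded away from $0$. Hence $(1-\zeta)g_1+\zeta\tilde g_1$ serves, for a sufficiently fine mollification $\tilde g_1$ of $g_1$. □

The next step is the central one. When index $k$ is missing, the critical points of lower index carry a degree of their own, which is conserved under perturbation.

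**Proposition 2.4** (no coexistence without transition). *If $\operatorname{vol}E_0(u)=0$, then $E_+(u)$ or $E_-(u)$ is null.*

**Proof.** Fix an open ball $B$ with closure in $\Omega$, and put $E=B\cap E_+(u)$. It suffices to show that $1_E$ is almost everywhere constant on $B$. Using a cutoff, and without changing $u$ near $\operatorname{cl}B$, we arrange that $u$ has Lipschitz gradient on all of $\mathbb R^n$ and equals $j$ outside a compact set.

Fix $\phi\in\mathcal C_c^\infty(B)$ with $|\nabla^2\phi|\le\frac12$. For $t\in[0,1]$ and $y\in\mathbb R^n$, let

$$g_{t,y}(z)=u(z)+t\phi(z)-y\cdot z,\qquad Z_{t,y}=\{z\mid\nabla g_{t,y}(z)=0\}.$$

Call $(t,y)$ *ordinary* if every point of $Z_{t,y}$ belongs to $D(u)$, has $\nabla^2g_{t,y}$ nonsingular, and lies in neither $\operatorname{bdry}B$ nor $B\cap E_0(u)$. For each $t$, the area formula shows that $(t,y)$ is ordinary for almost every $y$.

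For an ordinary pair, $Z_{t,y}$ is compact and discrete, hence finite. By the bound on $\nabla^2\phi$, its points in $E$ have index at most $k-1$, and its other points in $B$ have index at least $k+1$. Put

$$d(t,y)=\sum_{z\in Z_{t,y}\cap E}\operatorname{sign}\det\nabla^2g_{t,y}(z).$$

The area formula gives

$$\int_E\det(\nabla^2u+t\nabla^2\phi)\,dz=\int_{\mathbb R^n}d(t,y)\,dy.\tag{2.7}$$

Now fix $y$ such that $(t,y)$ is ordinary for all rational $t\in[0,1]$, and such that

$$\{(z,t)\in\operatorname{cl}B\times[0,1]\mid z\in Z_{t,y}\}$$

has finite one-dimensional Hausdorff measure. By the coarea formula for $(z,t)\mapsto\nabla u(z)+t\nabla\phi(z)$, almost every $y$ qualifies. We claim that

$$d(t,y)=d(0,y)\quad\text{for all rational }t\in[0,1].\tag{2.8}$$

As $[0,1]$ is connected, it is enough to show that $d(\cdot,y)$ is constant on the rationals near an arbitrary $t_0\in[0,1]$.

The set $V=g_{t_0,y}(Z_{t_0,y}\cap\operatorname{cl}B)$ is compact, and it is null in $\mathbb R$. Indeed, $Z_{t_0,y}\cap\operatorname{cl}B$ has two-dimensional Hausdorff measure zero, and the values at any two of its points $z,z'$ differ by at most a constant times $|z-z'|^2$.

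The critical points outside $B$ do not depend on $t$. They form a finite set $Z'$ disjoint from $\operatorname{cl}B$. Take $\psi\in\mathcal C_c^\infty$ equal to $1$ near $Z'$, with support disjoint from $\operatorname{cl}B$. For all small $\varepsilon$ and all $t$, the function

$$h_t=g_{t,y}+\varepsilon\psi$$

has the same critical points as $g_{t,y}$ and the same Hessians at them. Because $V$ is null, $\varepsilon$ can be chosen so that the finite set $V'=h_t(Z')$, which is independent of $t$, misses $V$.

Choose $\rho>0$ smaller than the distance between $V$ and $V'$. The open $\rho$-neighborhood $U$ of $V$ is a finite union of disjoint intervals $(a_l,b_l)$, whose endpoints are regular values of $h_{t_0}$. Since $h_{t_0}$ has compact sublevel sets, there is a $\delta>0$ with the following property. Every smooth $h$ satisfying

$$\sup_{\mathbb R^n}\big(|h-h_{t_0}|+|\nabla h-\nabla h_{t_0}|\big)<\delta\tag{2.9}$$

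has all the $a_l,b_l$ as regular values, and its critical points in $\operatorname{cl}B$ have values in $U$.

The Betti numbers $\beta_{l,i}$ of $(\{h\le b_l\},\{h\le a_l\})$ are the same for all such $h$. To see this, join two of them by $h^\sigma=(1-\sigma)h^0+\sigma h^1$, which still satisfies (2.9). Take a compactly supported time-dependent vector field equal to $(h^0-h^1)\nabla h^\sigma/|\nabla h^\sigma|^2$ near the two level sets. Its flow carries one pair onto the other.

For rational $t$ near $t_0$, Proposition 2.3 replaces $h_t$ by a smooth $h$ satisfying (2.9), with the same critical points, values and indices. Its critical points with values in $U$ are exactly those in $B$, and none of them has index $k$. Applying (2.4) on each interval yields

$$d(t,y)=\sum_l\sum_{i<k}(-1)^i\beta_{l,i}.$$

The right side is independent of $t$, so (2.8) holds.

The left side of (2.7) is therefore a constant polynomial in $t$. Its coefficient of $t^n$ vanishes:

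$$\int_E\det\nabla^2\phi\,dz=0.\tag{2.10}$$

By homogeneity, this holds for every $\phi\in\mathcal C_c^\infty(B)$. Apply it to $\phi_0+\sigma\phi$, where $\phi_0\in\mathcal C_c^\infty(B)$ equals $j$ near the support of $\phi$, and differentiate at $\sigma=0$. The result is $\int_E\Delta\phi\,dz=0$. By Weyl's lemma, $1_E$ agrees almost everywhere on $B$ with a harmonic function. That function is continuous with values in $\{0,1\}$, so it is constant. □

**Proof of Theorem 2.1.** Let $\alpha=2^{-n-1}$. We claim there is a $\gamma\in(0,\frac14]$, depending only on $n$ and $\Lambda$, such that on any cube

$$\min\{\operatorname{vol}E_+(u),\operatorname{vol}E_-(u)\}\ge\alpha\operatorname{vol}\Omega
\quad\Longrightarrow\quad
\operatorname{vol}E_0(u)\ge\gamma\operatorname{vol}\Omega.\tag{2.11}$$

Otherwise, rescaling gives functions $u^\nu$ on the unit cube that satisfy the left side and have $\operatorname{vol}E_0(u^\nu)\to0$. After subtracting affine functions, a subsequence converges uniformly. By Proposition 2.2, its limit contradicts Proposition 2.4.

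Now let $E$ be the one of $E_\pm(u)$ with smaller volume, and $E'$ the other. Consider the maximal dyadic subcubes of $\Omega$, allowing $\Omega$ itself, in which $E$ occupies a fraction greater than $\alpha$. They are disjoint and cover almost all of $E$.

In each of them, $E$ occupies at most one half. For a proper subcube this follows by comparison with its parent, and for $\Omega$ it follows from the choice of $E$. Hence $E_0(u)$ or $E'$ occupies at least a quarter. In either case, using (2.11) in the second, $E_0(u)$ occupies at least the fraction $\gamma$. Summation gives (2.2).

Finally, suppose $E_0(u)$ is null. Then one of $E_\pm(u)$ has full measure, say $E_+(u)$. For $z\in D(u)$, the functions

$$u^\nu(w)=\nu^2\big[u(z+w/\nu)-u(z)-\nabla u(z)\cdot w/\nu\big]$$

converge uniformly on the unit cube to $\frac12w\cdot\nabla^2u(z)w$, and each $E_+(u^\nu)$ has full measure. Proposition 2.2 gives $z\in E_+(u)$. The other case is the same. □

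**Counterexample 2.5** (need for a margin). *The constant $\gamma$ cannot be taken independent of $\Lambda$, even for polynomials.*

**Details.** We use a variant of a known planar example, cf. [6]. For $z=(t,y)\in\mathbb R\times\mathbb R^{n-1}$, let $u=t^3(1+j(y))$ on a cube centered at $0$ in which $|y|<1$. For $t\ne0$, the Hessian is congruent to

$$t\begin{pmatrix}6+3|y|^2&3y^T\\3y&I\end{pmatrix}.$$

It is positive-definite for $t>0$ and negative-definite for $t<0$. As $c\searrow0$, the volumes of $E_\pm(u)$ tend to $\frac12\operatorname{vol}\Omega$, while that of $E_0(u)$ tends to $0$. □

## 3 Lower bounds utilizing Moreau envelopes

Adding an ordinary quadratic form $m$ to $f$, with the corresponding change in $\bar v$, preserves prox-regularity and adds $m$ to every member of the bundle. This is immediate from the difference quotients. In particular, replacing $f$ by

$$x\mapsto f(\bar x+x)-f(\bar x)-\bar v\cdot x+rj(x)\tag{3.1}$$

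moves the reference pair to $(0,0)$ and adds $r$ to all the eigenvalues.

If $f$ is prox-regular at $\bar x$ for $\bar v$, the function (3.1) is variationally convex for large $r$ [4, Theorem 2.7]. This provides a closed proper convex function $\widehat f$ whose subgradient graph near $(0,0)$ is an $f$-attentive localization of that of $f$, with the same function values at those pairs. We then say that $f$ is *normalized*.

For $u$ with Lipschitz gradient, let $\overline\nabla^2u(0)$ be the set of limits of $\nabla^2u(z^\nu)$ as $z^\nu\to0$ in $D(u)$. By [13, Theorem 4.2(a)], the bundle of such a function consists of the forms $\frac12\xi\cdot A\xi$ with $A\in\overline\nabla^2u(0)$. We identify these forms with their matrices. The reduction of the general case to this one is known, cf. [5, Section 2.3], and we record it in the form needed.

**Proposition 3.1** (reduction to a Lipschitz gradient). *Let $f$ be normalized, and put*

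$$u(z)=\min_x\{\widehat f(x)+j(z-x)\},\qquad H(q)=I-(I+\partial q)^{-1}.$$

*Then $H$ is a homeomorphism from $\operatorname{quad}f(0\,|\,0)$ onto $\overline\nabla^2u(0)$, and*

$$\lambda_i(H(q))=\theta(\lambda_i(q)),\quad\text{where }\theta(s)=\frac s{1+s},\ \ \theta(\infty)=1.\tag{3.2}$$

**Proof.** The gradient of $u$ is nonexpansive. The Minty parameterization

$$z\mapsto(x,v)=(z-\nabla u(z),\nabla u(z))$$

is a homeomorphism onto $\operatorname{gph}\partial\widehat f$. For $z$ near $0$, the pair lies in the localization, and

$$u(z)=f(x)+j(z-x).\tag{3.3}$$

Thus $z\to0$ corresponds exactly to $f$-attentive convergence.

By [13, Theorem 4.2(a)], which rests on [12], $f$ is generalized twice differentiable at such a pair if and only if the blow-ups of the localized graph converge to a subspace. That subspace is then $\operatorname{gph}\partial q$, and $q$ is convex. The linear isomorphism $(x,v)\mapsto(x+v,v)$ carries this graph to that of the Lipschitz mapping $\nabla u$. The condition therefore says that $z\in D(u)$, with $\nabla^2u(z)=H(q)$.

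The convex generalized quadratic forms make up a compact space on which $H$ is continuous and injective [13, Proposition 4.3]. We may thus pass to limits in both directions. Finally, $H(q)$ equals $Q(I+Q)^{-1}$ on $S$ and $I$ on $S^\perp$, which gives (3.2). □

In particular, each $\lambda_i$ is continuous on the bundle.

**Proof of Theorem 1.2.** Normalize $f$, and suppose that $s\notin J_k$ lies between two points of $J_k$. Then $0<s<\infty$. By Proposition 3.1, each $A\in\overline\nabla^2u(0)$ satisfies

$$\lambda_k(A)>\theta(s)\quad\text{or}\quad\lambda_{k+1}(A)<\theta(s),$$

and both alternatives occur. By compactness, they hold with a common margin $2c>0$.

On a small enough cube centered at $0$, every Hessian of $u$ is within $c$ of $\overline\nabla^2u(0)$. For $w=u-\theta(s)j$ on that cube, $E_0(w)$ is empty, while $E_+(w)$ and $E_-(w)$ are both nonempty. This contradicts the last assertion of Theorem 2.1. □

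**Proof of Corollary 1.3.** We may suppose the bundle is finite. Let $W$ be the given subspace, on which $q'$ is necessarily finite. Let $q$ be described by $S$ and $Q$, and let $m_\rho$ be the ordinary form with matrix $Q\oplus\rho I$ on $S\oplus S^\perp$.

As $\rho\to\infty$, $m_\rho$ increases pointwise to $q$. By compactness of the unit sphere of $W$, some $\rho$ has $m_\rho>q'$ on that sphere. Replacing $f$ by $f-m_\rho$, we arrive at

$$\lambda_p(q')<0\le\lambda_1(q).$$

Choose $s\in(\lambda_p(q'),0)$ that is not an eigenvalue of any member. For $1\le k<p$, the set $J_k$ has points on both sides of $s$, so it contains $s$. Some member thus has exactly $k$ eigenvalues below $s$. Since $q$ has none and $q'$ has at least $p$, there are at least $p+1$ members. Attainment is shown in Example 4.4. □

The volume bound transfers as well. It adds quantitative information to the almost-everywhere statement in [13, Theorem 4.2(b)].

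**Corollary 3.2** (volume bound in the Minty parameter). *Let $f$ be closed, proper and convex. For almost every $z$, let $q_z$ be its form at the pair $(x,v)\in\operatorname{gph}\partial f$ with $x+v=z$. For $0\le a<b\le\infty$ there is a $\gamma=\gamma(n,a,b)>0$ such that, for every cube $\Omega$ and $1\le k<n$,*

$$
\begin{aligned}
&\operatorname{vol}\{z\in\Omega\mid[\lambda_k(q_z),\lambda_{k+1}(q_z)]\text{ meets }(a,b)\}\\
&\qquad\ge\gamma\min\big\{\operatorname{vol}\{z\in\Omega\mid\lambda_k(q_z)\ge b\},\ \operatorname{vol}\{z\in\Omega\mid\lambda_{k+1}(q_z)\le a\}\big\}.
\end{aligned}
$$

**Proof.** With $\widehat f=f$, the identity $\nabla^2u(z)=H(q_z)$ holds throughout $D(u)$. Apply Theorem 2.1 to $u-\frac12(\theta(a)+\theta(b))j$, with $c=\frac12(\theta(b)-\theta(a))$ and $\Lambda=1/c$. □

## 4 Examples utilizing rank-one chains

We turn to the construction of bundles. The device of inserting thin lenses along rank-one connections is standard in the calculus of variations. Some care is needed here, because a bundle registers the Hessian at every point where it exists, including points on interfaces. The next definition and proposition allow any dimension $n\ge1$.

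**Definition 4.1** (rank-one chained sets). *A nonempty compact set $K$ of symmetric matrices is rank-one chained if, for every $\varepsilon>0$, any two members are joined by a finite sequence in $K$ whose successive differences each have rank one or norm at most $\varepsilon$.*

**Proposition 4.2** (realization). *Let $K$ be rank-one chained and $A_0\in K$. There is a function $u$ on $\mathbb R^n$ with Lipschitz gradient such that*

$$u(0)=0,\qquad\nabla u(0)=0,\qquad\nabla^2u(0)=A_0,\qquad\overline\nabla^2u(0)=K.$$

**Proof.** Let $M$ be symmetric, with rank one or with $|M|\le\varepsilon$. We first construct a compactly supported $w$ with Lipschitz gradient such that

$$
\begin{gathered}
\nabla^2w=M\ \text{ on some ball},\\
\operatorname{dist}(\nabla^2w(z),\{0,M\})\le C_n\varepsilon\ \text{ for every }z\in D(w),
\end{gathered}\tag{4.1}
$$

where $C_n$ depends only on $n$. If $|M|\le\varepsilon$, multiply $\frac12z\cdot Mz$ by a fixed cutoff.

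Otherwise choose coordinates $z=(t,y)$ in which $M=\kappa e_1e_1^T$. Take smooth compactly supported $\eta(t)$ and $\beta(y)$ with values in $[0,1]$, such that $\eta=1$ on $[-1,1]$ and $\beta=1$ near $0$. When $n=1$, take $\beta=1$. With $b=\delta\beta(y)$ and $0<\delta<1$, put

$$w(t,y)=\frac\kappa2\eta(t)\big[(t+b)_+^2-(t-b)_+^2\big].$$

On the closed sets $\{t\le-b\}$, $\{|t|\le b\}$ and $\{t\ge b\}$, the gradient of $w$ agrees with the gradients of the smooth functions

$$0,\qquad\frac\kappa2(t+b)^2,\qquad2\kappa\eta(t)tb,$$

respectively. Their Hessians on those sets are $0$, $M+O(\delta)$ and $O(\delta)$. Near the origin, $\nabla^2w=M$.

Let $z\in D(w)$. For each direction $\xi$, one of the three sets contains $z+\tau^\nu\xi$ for a sequence $\tau^\nu\searrow0$. That set contains $z$, and the corresponding Hessian agrees with $\nabla^2w(z)$ on $\xi$. Since $\mathbb R^n$ is not a finite union of proper subspaces, $\nabla^2w(z)$ equals one of these Hessians. This proves (4.1) for small $\delta$.

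The rescaling $r^2w((z-z_0)/r)$ preserves (4.1) and places the support inside any prescribed ball. For $\nu\ge1$, let $B^\nu$ be the ball with center $2^{-\nu}e_1$ and radius $4^{-\nu-1}$. These balls are disjoint.

Choose a chain $A_0,A_1,\dots,A_N$ in $K$, with $\varepsilon=1/\nu$, that passes within $1/\nu$ of every member of $K$. Inside $B^\nu$, add to $\frac12z\cdot A_0z$ a function satisfying (4.1) for $M=A_1-A_0$. Inside a ball where the Hessian is now $A_1$, add one for $M=A_2-A_1$, and continue along the chain. Call the sum of these additions $w^\nu$. Every Hessian of $\frac12z\cdot A_0z+w^\nu$ is within $C_n/\nu$ of $K$, and each $A_i$ occurs in $B^\nu$.

Set $u=\frac12z\cdot A_0z+\sum_\nu w^\nu$. The gradients $\nabla w^\nu$ have disjoint supports and a common Lipschitz constant, so $\nabla u$ is Lipschitz continuous. They are $O(4^{-\nu})$, which gives $\nabla^2u(0)=A_0$. The preceding paragraph then gives $\overline\nabla^2u(0)=K$. □

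For totally ordered sets, this construction meets the obstruction in Theorem 1.2 exactly. Two distinct members of such a set are *adjacent* if no other member lies between them.

**Theorem 4.3** (totally ordered bundles and spectra).

(a) *Let $K$ be a nonempty compact set of symmetric matrices, totally ordered by the positive-semidefinite ordering. Then $K$ is the bundle of a prox-regular function if and only if adjacent members always differ by a matrix of rank one.*

(b) *Let $\Sigma$ be a nonempty compact set of nondecreasing vectors in $\mathbb R^n$, totally ordered componentwise. Then $\Sigma$ is the set of eigenvalue vectors of the bundle of a prox-regular function if and only if adjacent members $\alpha\le\beta$ always interlace:*

$$\alpha_1\le\beta_1\le\alpha_2\le\beta_2\le\cdots\le\alpha_n\le\beta_n.\tag{4.2}$$

*In both cases the function can be taken to have Lipschitz gradient.*

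**Proof.** For necessity in (a), suppose that $A\le A'$ are adjacent and $A'-A$ has rank at least two. Subtract $\frac12x\cdot A'x$ from the function. Each member of the new bundle has either $\lambda_1\ge0$ or $\lambda_2\le\lambda_2(A-A')<0$, and both cases occur. Then $J_1$ is not an interval. In (b), an inequality $\alpha_{k+1}<\beta_k$ would likewise leave a gap in $J_k$.

For sufficiency in (a), the trace identifies $K$ in an order-preserving way with a compact subset of $\mathbb R$, and $|A'-A|\le\operatorname{tr}(A'-A)$ when $A\le A'$. Any two points of a compact subset of $\mathbb R$ are joined within it by finitely many steps, each of length at most $\varepsilon$ or between adjacent points. Hence $K$ is rank-one chained, and Proposition 4.2 applies.

In (b), let $K$ consist of all symmetric matrices with eigenvalue vector in $\Sigma$. The matrices with a given eigenvalue vector form a connected set. Under (4.2), there is a vector $a$ for which $\operatorname{diag}\alpha+aa^T$ has eigenvalue vector $\beta$ [7, Section 4.3]. Small steps in $\Sigma$ can be made through diagonal matrices. The trace argument again shows that $K$ is rank-one chained. □

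**Example 4.4** (sharpness). *The bound in Corollary 1.3 is attained. Also, for each $k$, the values of $\lambda_k$ on a bundle can form any nonempty compact set $T\subset\mathbb R$.*

**Details.** The $p+1$ matrices $\sum_{i\le l}e_ie_i^T$, $l=0,\dots,p$, form a rank-one chained set. The last exceeds the first strictly on a subspace of dimension $p$.

For the second claim, take the matrices $\operatorname{diag}(a,\dots,a,t,b,\dots,b)$ with $t\in T$ in position $k$, where $a=\min T$ and $b=\max T$. Any two distinct ones differ by rank one. Proposition 4.2 applies in both cases. □

## 5 Application to testing the modulus of convexity

To conclude from (1.2) that $\operatorname{cnv}f(\bar x\,|\,\bar v)>s$, one must exclude every form with $\lambda_1\le s$ from the bundle. Theorem 1.2 permits a shorter list.

**Definition 5.1** (critical forms). *For $s\in\mathbb R$, a generalized quadratic form $q$ is $s$-critical if*

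$$\lambda_1(q)=s\qquad\text{or}\qquad\lambda_1(q)<s<\lambda_2(q).\tag{5.1}$$

**Theorem 5.2** (reduced test for the modulus). *Let $f$ be prox-regular at $\bar x$ for $\bar v$, and let $s\in\mathbb R$. Then $\operatorname{cnv}f(\bar x\,|\,\bar v)>s$ if and only if both of the following hold:*

(a) *some member of $\operatorname{quad}f(\bar x\,|\,\bar v)$ has $\lambda_1\ge s$;*

(b) *no member is $s$-critical.*

*Condition* (a) *is automatic if*

$$f(x)\ge f(\bar x)+\bar v\cdot(x-\bar x)+sj(x-\bar x)\quad\text{for all }x\text{ near }\bar x.\tag{5.2}$$

**Proof.** Necessity follows from Theorem 1.1. For sufficiency, the members with $\lambda_1\ge s$ form a nonempty compact set. By (b), the minimum $s_1$ of $\lambda_1$ over that set exceeds $s$. Every other member has $\lambda_1<s$, and then $\lambda_2\le s$ by (b). Thus $J_1$ contains $s_1$ and misses $(s,s_1)$. By Theorem 1.2 there can be no other members, and (1.2) gives $\operatorname{cnv}f(\bar x\,|\,\bar v)=s_1>s$.

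Now assume (5.2). Normalize $f$ with a shift large enough that the shifted $s$ is positive. By (3.3), for $z$ near $0$,

$$u(z)\ge sj(x)+j(z-x)\ge\theta(s)j(z),\qquad u(0)=0.$$

We finish with the argument of Jensen's lemma [8]. For $\varepsilon>0$, the function $g=u-(\theta(s)-\varepsilon)j$ has $0$ as its unique minimizer over some closed ball of radius at most $\varepsilon$ centered there. For all small $y$, the function $g(z)-y\cdot z$ attains its minimum over that ball at an interior point $z$, where $\nabla g(z)=y$.

Choose $y$ outside the null set $\nabla g(\mathbb R^n\setminus D(u))$. Then $z\in D(u)$ and $\nabla^2u(z)\ge(\theta(s)-\varepsilon)I$. Letting $\varepsilon\searrow0$ and applying Proposition 3.1 gives (a). □

At a local minimizer, (5.2) holds with $\bar v=0$ and $s=0$. Under prox-regularity for that subgradient, positivity of the modulus is equivalent to tilt stability [4, Section 5]. Such a minimizer is therefore tilt-stable exactly when its bundle contains no $0$-critical form.

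This can help when calculus supplies only an outer estimate of the bundle. Candidates in the estimate with $\lambda_1<0$ and $\lambda_2\le0$ need not be examined, because they cannot occur once the critical candidates have been eliminated. No further reduction of the list is possible.

**Counterexample 5.3** (every critical form must be excluded). *Let $q_0$ be any $s$-critical form. There is a function $f$, prox-regular at $0$ for $0$ and satisfying (5.2), whose bundle contains $q_0$ and otherwise consists of one or more forms with $\lambda_1>s$. Its modulus is at most $s$, although it passes the test in Theorem 5.2 if $q_0$ alone is exempted from* (b).

**Details.** Let $q_0$ be described by $S$ and $Q$. Since $\lambda_1(q_0)$ is finite, $S\ne\{0\}$. We work within $S$.

If $\lambda_1(q_0)=s$, take

$$K=\{Q+tI\mid0\le t\le1\},\qquad A_0=Q+I.$$

Otherwise let $e$ be a unit eigenvector for $\lambda_1(q_0)$, and take

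$$K=\{Q,A_0\},\qquad A_0=Q+(s+1-\lambda_1(q_0))ee^T.$$

In both cases $K$ is rank-one chained, and all its members other than $Q$ have lowest eigenvalue greater than $s$.

Let $u$ be the function on $S$ provided by Proposition 4.2, and let $f$ equal $u$ on $S$ and $\infty$ elsewhere. Then $f+rj$ is convex for large $r$, so $f$ is prox-regular. Its subgradients at $x\in S$ form the set $\nabla u(x)+S^\perp$, and its second-order difference quotients are those of $u$ extended by $\infty$. Its bundle therefore consists of the forms in $K$, extended by $\infty$. Finally, $u(x)=\frac12x\cdot A_0x+o(|x|^2)$ gives (5.2), while (1.2) gives $\operatorname{cnv}f(0\,|\,0)=\lambda_1(q_0)\le s$. □

## References

[1] Ball, J.M., and James, R.D., "Incompatible sets of gradients and metastability," *Arch. Rational Mech. Analysis* **218** (2015), 1363–1416.

[2] Chang, K.-C., *Infinite Dimensional Morse Theory and Multiple Solution Problems*, Birkhäuser, 1993.

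[3] Evans, L.C., and Gariepy, R.F., *Measure Theory and Fine Properties of Functions*, CRC Press, 1992.

[4] Gfrerer, H., "On second-order variational analysis of variational convexity of prox-regular functions," arXiv:2408.13795 (2024).

[5] Gfrerer, H., and Outrata, J.V., "Characterizations of the Aubin property of the KKT-mapping in composite optimization by SC derivatives and quadratic bundles," arXiv:2602.05684 (2026).

[6] Guerra, A., and Tione, R., "Constancy of the index for gradient mappings," preprint, 2025.

[7] Horn, R.A., and Johnson, C.R., *Matrix Analysis*, second edition, Cambridge University Press, 2013.

[8] Jensen, R., "The maximum principle for viscosity solutions of fully nonlinear second order partial differential equations," *Arch. Rational Mech. Analysis* **101** (1988), 1–27.

[9] Khanh, P.D., Mordukhovich, B.S., Phat, V.T., and Viet, L.D., "Characterizations of variational convexity and tilt stability via quadratic bundles," arXiv:2501.04629 (2025).

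[10] Kirchheim, B., and Székelyhidi, L., Jr., "On the gradient set of Lipschitz maps," *J. Reine Angew. Math.* **625** (2008), 215–229.

[11] Meyers, N.G., "Quasi-convexity and lower semi-continuity of multiple variational integrals of any order," *Transactions Amer. Math. Soc.* **119** (1965), 125–149.

[12] Poliquin, R.A., and Rockafellar, R.T., "Prox-regular functions in variational analysis," *Transactions Amer. Math. Soc.* **348** (1996), 1805–1838.

[13] Rockafellar, R.T., "Derivative tests for prox-regularity and the modulus of convexity," version of 16 November 2024.

[14] Šverák, V., "New examples of quasiconvex functions," *Arch. Rational Mech. Analysis* **119** (1992), 293–300.
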